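\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem*{asmE}{Assumption E}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dl}{\dot{\ell}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Asymptotic Normality\\ for Adversarial Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Kaji, Manresa, and Pouliot: the adversarial estimator of a structural model is asymptotically normal under misspecification, and efficient when the model is correct and the simulated sample is large. The proof truncates the likelihood ratio once, obtains a mean from a pointwise identity, and applies Chebyshev's inequality. It allows nonparametric discriminators, nondifferentiable simulators, and any finite limiting ratio of actual to simulated sample size. Counterexamples show that the original statement needs two corrections: an equicontinuity property on which its proof relies must be assumed, and its variance must be centered. The same examples satisfy the remaining regularity conditions. We also give a brief derivation of equicontinuity and the parametric rate from a bound on the Fisher information.
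\end{abstract}

\section{Introduction}

Many structural models are easy to simulate although their likelihood is out of reach. Adversarial estimation, introduced by \citet{kmp} (henceforth KMP), fits such a model by choosing the parameter at which a classifier does worst at telling simulated data from actual data. Its main guarantee is Theorem 3 of KMP, an asymptotically linear representation with a normal limit, from which efficiency follows.\footnote{Statements and numbers refer to the arXiv version of KMP in which $n/m$ may have a positive limit and Assumption 4 contains the term $\tau_n$. Our corrections concern that text.}

The work in that theorem is a quadratic expansion of the loss, Lemma S.3 of KMP. Its proof writes the loss in terms of two log ratios and expands each in square roots, with its own limiting mean, sum of squares, and remainder. It also needs a lemma on Hellinger distances between mixtures and a convexity argument to freeze the discriminator. Most of the resulting terms then cancel.

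This paper carries out the cancellation pointwise, before anything is integrated or averaged. The oracle discriminator satisfies a first-order condition at each point of the sample space, so a first-order expansion of the loss already gives its mean to second order. The fluctuation around the mean is then a variance calculation. For the rate of convergence, the inequality $(1+r)^2\geq4r$ removes the need for Bernstein norms.

The statement we prove is not word for word the printed one, which is false in two respects. First, the expansion is evaluated at the estimator, so it must be uniform in the local parameter. The argument in KMP treats deterministic local parameters, and we show that their assumptions imply neither uniformity nor the linear representation. We therefore add Assumption E, which is equivalent to the uniformity claimed in their lemma. It follows from their Assumption 1 for a scalar parameter, and from a dominated form of that assumption in general. Second, their variance formula omits a centering term that can be nonzero under misspecification. We also spell out three things that the original proof uses tacitly: Taylor expansions of the density can be integrated, the estimator is consistent in the Euclidean norm, and the simulation term $\tau_n$ meets the conditions of the central limit theorem. We impose no other restriction.

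We know of no other proof at this level of generality. \citet{bcst} and \citet{scz} obtain normal limits for generative adversarial networks with a finite-dimensional discriminator and a differentiable generator. Our ingredients are classical. The pointwise optimality of the oracle discriminator is Proposition 1 of \citet{gan}. Expanding the mean to second order and the fluctuation to first order is the method of \citet{p85} and \citet[Theorem 5.23]{v98}, and the concluding completion of the square is the one used there and in KMP. Discarding extreme likelihood ratios belongs to the theory of differentiability developed by \citet{lc} and \citet{pf}. \citet{p97} explains, for log likelihoods, how first-order smoothness can produce a quadratic term.

Section \ref{sec:frame} sets up the estimator and derives the pointwise identity. Section \ref{sec:ex} presents the examples behind the two corrections. Section \ref{sec:stat} states the results, and the Appendix proves them.

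\section{Adversarial Estimation Framework}\label{sec:frame}

The data $X_1,\dots,X_n$ are i.i.d.\ from $P_0$. Independently, shocks $\tilde X_1,\dots,\tilde X_m$ are i.i.d.\ from $\tilde P_0$, and $T_\theta(\tilde X_i)$ has law $P_\theta$ for $\theta\in\Theta\subset\RR^k$. The empirical measures of these three samples are $\PP_0$, $\tilde\PP_0$, and $\PP_\theta$. The densities $p_0$ and $p_\theta$ are taken with respect to a measure $\mu$, which we omit from integrals. A discriminator $D$ takes values in $[0,1]$ and is scored by
\[
\MM_\theta(D):=\PP_0\log D+\PP_\theta\log(1-D),
\]
with population version $M_\theta(D)$. The estimator $\hat\theta$ approximately minimizes $\MM_\theta(\hat D_\theta)$, where $\hat D_\theta$ is a trained discriminator. The oracle discriminator is $D_\theta:=p_0/(p_0+p_\theta)$, set to $1/2$ where both densities vanish. Write $\MM(\theta):=\MM_\theta(D_\theta)$ and $M(\theta):=M_\theta(D_\theta)$. The target $\theta_0$ is an interior minimizer of $M$.

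A star replaces the subscript $\theta_0$ in $p_*$, $P_*$, and $\PP_*$. From now on $D:=D_{\theta_0}$ and $L:=-\log(1-D)\geq0$. For $\theta=\theta_0+h/\sqrt n$, the local loss is
\begin{equation}\label{eq:split}
Z_n(h):=n[\MM(\theta)-\MM(\theta_0)]=n(\PP_0f+\PP_\theta g)-n(\PP_\theta-\PP_*)L,
\end{equation}
where
\[
f:=\log\frac{p_0+p_*}{p_0+p_\theta},\qquad g:=\log\frac{1-D_\theta}{1-D}.
\]
The last term of \eqref{eq:split} is governed directly by the assumptions, so the task is to expand $\PP_0f+\PP_\theta g$.

Fix a point where $p_*>0$ and write $p_\theta=p_*(1+u)$. Then $f=-\log(1+(1-D)u)$ and $g=\log(1+u)+f$. As functions of $u$, both vanish at zero, and
\[
f'=-\frac{1-D}{1+(1-D)u},\qquad g'=\frac{D}{(1+u)(1+(1-D)u)}.
\]
Since $p_0(1-D)=p_*D$, we have $p_0f'+p_\theta g'=0$. This gives the identity on which the proof rests,
\[
(p_0f+p_\theta g)'=p_*g.
\]
Integrating these three derivatives from zero, we obtain, for $-2/3<u<2$ and with absolute constants,
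\begin{equation}\label{eq:key}
\begin{gathered}
f=-(1-D)\,[u+O(u^2)],\qquad g=D\,[u+O(u^2)],\\
p_0f+p_\theta g=\tfrac12p_*D\,[u^2+O(|u|^3)].
\end{gathered}
\end{equation}
The first line will give the influence function and the second the curvature.

\section{Illustration with Two Examples}\label{sec:ex}

Both examples use the oracle discriminator, $\hat D_\theta=D_\theta$. We write $\dl$ for the score at $\theta_0$.

\subsection{Three-Point Model}\label{sec:three}

Let $p_0=(0,\frac14,\frac34)$ and $p_\theta=(\frac12+\theta,\frac14-2\theta,\frac14+\theta)$ for $|\theta|\leq\frac1{10}$. Simulate by inverting the distribution function, with $m=n^4$. The simulated frequencies are then within $O_P(n^{-2})$ of $p_\theta$ uniformly in $\theta$, so
\[
\MM(\theta)=M(\theta)+(\PP_0-P_0)\log D_\theta+O_P(n^{-2}).
\]
Here $M'=\sum\dot p_\theta\log(1-D_\theta)$ and $M''=\sum D_\theta\dot p_\theta^2/p_\theta>0$. At $\theta=0$ we have $1-D_\theta=(1,\frac12,\frac14)$, $M'=0$, and $M''=11$. Hence $\theta_0=0$, and a minimizer of $\MM$ up to $o_P(n^{-1})$ satisfies
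\[
\sqrt n\,\hat\theta=\tfrac1{11}\sqrt n(\PP_0-P_0)(1-D)\dl+o_P(1).
\]
Under $P_0$, the variable $(1-D)\dl$ equals $-4$ or $1$ with probabilities $\frac14$ and $\frac34$. Its variance is $75/16$. Theorem 3 of KMP applies here with $\tau_n=0$, but its formula uses the second moment $76/16$. The first-order condition for $\theta_0$ is $P_*L\dl=0$, which does not make $P_0(1-D)\dl$ vanish.

\subsection{Location Model with Bumps}\label{sec:bump}

Let $\Theta$ be the unit ball of $\RR^3$ and $m=n$. Under $P_0=\tilde P_0$, an observation $(Y,\xi,W)$ has independent components: $Y$ is standard normal in $\RR^3$, $\xi\in\RR^3$ has density $1/(2\pi|\xi|)$ on $0<|\xi|<1$, and $W$ is standard logistic. Take a smooth $\beta:\RR^3\to[0,1]$ that equals $1$ at the origin and vanishes outside the ball of radius $1/2$. Define
\[
T_\theta(Y,\xi,W):=(Y+\theta,\ \xi,\ W+b(\theta,\xi)),\qquad b(\theta,\xi):=\beta\bigl((\theta-\xi)/|\xi|^2\bigr).
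\]
This model is correctly specified with $\theta_0=0$. Each observation puts a narrow bump in the loss at $\theta=\xi_i$. A fixed local parameter misses all bumps with probability tending to one. However, $\Pr(|\xi|\leq r)=r^2$, so some bumps lie at distance of order $n^{-1/2}$ from $\theta_0$, where a minimizer can find them. Proposition \ref{prop:E} makes this precise.

\section{Statistical Properties}\label{sec:stat}

Assumptions 1--6 are numbered as in KMP. We write $d_H(\theta,\theta')^2:=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$. Probabilities and expectations are outer where necessary.

\subsection{Rate of Convergence}

The first assumption bounds the Fisher information of the model and of what KMP call the inverted model, whose density relative to $\tilde P_0$ is $r_\theta:=(p_0/p_\theta)\circ T_\theta$. For $k=1$ it is implied by their Assumption 1. For $k\geq2$ we add domination. The main theorem does not require this assumption.

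\begin{asm}[Bounded information]\label{a1}
On a ball $B$ around $\theta_0$, $p_\theta$ and $r_\theta$ are continuously differentiable in $\theta$, and the Fisher information at $\theta_0$ is positive definite. With $0/0:=0$,
\[
\sup_{\theta\in B}\int\frac{|\dot p_\theta|^2}{p_\theta}<\infty,\qquad\sup_{\theta\in B}\tilde P_0\frac{|\dot r_\theta|^2}{r_\theta}<\infty.
\]
If $k\geq2$, these bounds hold with the suprema inside the integrals.
\end{asm}

\begin{asm}[Simulation size]\label{a2}
The ratio $n/m$ has a finite limit $\rho\geq0$.
\end{asm}

The trained discriminator enters only through the next assumption.

\begin{asm}[Near minimization and orthogonality]\label{a3}
For some $\eta_n$ with $\sqrt n\eta_n\to\infty$ and $G_n:=\{\theta:d_H(\theta,\theta_0)<\eta_n\}$,
\begin{gather*}
\MM_{\hat\theta}(\hat D_{\hat\theta})\leq\inf_{\theta\in G_n}\MM_\theta(\hat D_\theta)+o_P(n^{-1}),\\
\inf_{\theta\in G_n}\bigl\{[\MM_{\hat\theta}(\hat D_{\hat\theta})-\MM_\theta(\hat D_\theta)]-[\MM(\hat\theta)-\MM(\theta)]\bigr\}=o_P(n^{-1}).
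\end{gather*}
\end{asm}

Subtracting one line from the other gives
\begin{equation}\label{eq:min}
\MM(\hat\theta)\leq\inf_{\theta\in G_n}\MM(\theta)+o_P(n^{-1}).
\end{equation}
In the fourth assumption, KMP also require overlapping supports, which we do not need.

\begin{asm}[Identification and simulation of $L$]\label{a4}
Near $\theta_0$, $M(\theta)-M(\theta_0)\gtrsim d_H(\theta,\theta_0)^2$. There are $\RR^k$-valued functions $\tau_n$ of the shock such that, uniformly over bounded $h$,
\[
n(\tilde\PP_0-\tilde P_0)(L\circ T_{\theta_0}-L\circ T_{\theta_0+h/\sqrt n})=\sqrt n(\tilde\PP_0-\tilde P_0)h^\top\tau_n+o_P(1).
\]
\end{asm}

Adding a constant to $\tau_n$ changes nothing here, so we take $\tilde P_0\tau_n=0$.

\begin{thm}[Rate of convergence]\label{thm:rate}
If Assumptions \ref{a1}--\ref{a4} hold and $\hat\theta\to\theta_0$ in probability, then $d_H(\hat\theta,\theta_0)=O_P(n^{-1/2})$.
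\end{thm}

\subsection{Asymptotic Distribution}

Let $\dl$ and $\ddot\ell$ be the first two derivatives of $\log p_\theta$ at $\theta_0$, set to zero where $p_*=0$. Put $H:=\ddot\ell+\dl\dl^\top$, and let
\[
R_t:=p_{\theta_0+t}-p_*(1+t^\top\dl+\tfrac12t^\top Ht)
\]
be the Taylor remainder of the density.

\begin{asm}[Twice differentiability]\label{a5}
The functions $L\dl$ and $LH$ are $P_*$-integrable. The matrices $I:=P_*\dl\dl^\top=-P_*\ddot\ell$ and $\tilde I:=2P_*(D\dl\dl^\top-LH)$ are positive definite. As $t\to0$,
\[
\text{(i)}\ \int\bigl(\sqrt{p_{\theta_0+t}}-\sqrt{p_*}-\tfrac12t^\top\dl\sqrt{p_*}\bigr)^2=o(|t|^2),\qquad
\text{(ii)}\ \int L|R_t|=o(|t|^2).
\]
\end{asm}

KMP state differentiability pointwise and use it in integrated form; Section \ref{sec:on5} compares the two formulations.

\begin{asm}[Simulation of the score]\label{a6}
Uniformly over bounded $h$, with $\theta=\theta_0+h/\sqrt n$,
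\[
\sqrt n[(\PP_\theta-P_\theta)-(\PP_*-P_*)]D\dl=o_P(1).
\]
\end{asm}

The last assumption is the one missing from the original statement.

\begin{asmE}[Equicontinuity]
Let $\bar Z_n:=Z_n-\EE Z_n$. For all $K,\eta>0$,
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Pr\Bigl(\sup_{|h|,|h'|\leq K,\ |h-h'|\leq\varepsilon}|\bar Z_n(h)-\bar Z_n(h')|>\eta\Bigr)=0.
\]
\end{asmE}

Define
\[
\Delta_n:=\sqrt n\,[\PP_0(1-D)\dl-\PP_*D\dl-\tilde\PP_0\tau_n],
\]
which has mean zero because $p_0(1-D)=p_*D$. For the central limit theorem we take it as understood that $V:=\lim4\Var(\Delta_n)$ exists and that the array $\{\sqrt n\,\tau_n(\tilde X_i)/m\}_{i\leq m}$ satisfies Lindeberg's condition. Both are automatic when $\tau_n$ is zero or a fixed square-integrable function.

\begin{thm}[Asymptotic distribution]\label{thm:main}
Suppose that $\hat\theta\to\theta_0$ in probability, that $d_H(\hat\theta,\theta_0)=O_P(n^{-1/2})$, and that Assumptions \ref{a2}--\ref{a6} and E hold. Then
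\begin{equation}\label{eq:main}
\sqrt n(\hat\theta-\theta_0)=2\tilde I^{-1}\Delta_n+o_P(1)\rightsquigarrow N(0,\tilde I^{-1}V\tilde I^{-1}).
\end{equation}
With $\kappa:=P_*D\dl$ and $\psi_n:=(D\dl)\circ T_{\theta_0}+\tau_n$,
\[
V=\lim_{n\to\infty}4\Bigl[P_*D(1-D)\dl\dl^\top+\frac nm\tilde P_0\psi_n\psi_n^\top\Bigr]-4(1+\rho)\kappa\kappa^\top.
\]
\end{thm}

The linear representation is that of KMP. The first term of $V$ is their variance, and the second is the centering found in Section \ref{sec:three}. It vanishes under correct specification.

\begin{coro}[Efficiency]\label{cor}
If, in addition, $P_*=P_0$, then
\[
\sqrt n(\hat\theta-\theta_0)=I^{-1}\sqrt n(\PP_0-\PP_*)\dl+o_P(1)\rightsquigarrow N(0,(1+\rho)I^{-1}).
\]
\end{coro}

\subsubsection{On Assumption \ref{a5}}\label{sec:on5}

The proof of Lemma S.3 in KMP uses (i), the signed form $\int LR_t=o(|t|^2)$ of (ii), and the expansion
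\[
M_\theta(D_\theta)-M_\theta(D)=2\int D(\sqrt{p_\theta}-\sqrt{p_*})^2+o(|t|^2),\qquad t=\theta-\theta_0.
\]
Our proof also works from these three inputs, so the absolute value in (ii) is only a convenience. It serves to show that $P_\theta g\one\{p_\theta\geq3p_*\}=o(|t|^2)$. Without it, Steps 1 and 2 of Lemma \ref{lem} show that the left side of the display equals this term plus $\frac12P_*D(t^\top\dl)^2+o(|t|^2)$. By (i), the right side equals $\frac12P_*D(t^\top\dl)^2+o(|t|^2)$. The display is thus equivalent to the bound we need.

\subsubsection{On Assumption E}

The conclusion of Lemma S.3 in KMP is that, for every $K$,
\begin{equation}\label{eq:unif}
\sup_{|h|\leq K}|Z_n(h)-Q_n(h)|=o_P(1),\qquad Q_n(h):=-h^\top\Delta_n+\tfrac14h^\top\tilde Ih.
\end{equation}

\begin{prop}[Role of equicontinuity]\label{prop:E}
\textup{(a)} Assumptions \ref{a1} and \ref{a2} imply Assumption E.
\textup{(b)} Under the other hypotheses of Theorem \ref{thm:main}, Assumption E is equivalent to \eqref{eq:unif}.
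\textup{(c)} In the model of Section \ref{sec:bump}, there is an estimator for which all those other hypotheses hold, as does Assumption 1 of KMP, but the representation in \eqref{eq:main} fails.
\end{prop}

By (a) and Theorem \ref{thm:rate}, conclusion \eqref{eq:main} holds for every consistent $\hat\theta$ under Assumptions \ref{a1}--\ref{a6}. By (c), neither Assumption E nor the domination in Assumption \ref{a1} can simply be deleted.

\appendix
\section*{Appendix}

\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We have $\MM(\theta)=-\PP_0\log(1+p_\theta/p_0)-\tilde\PP_0\log(1+r_\theta)$. Since $(1+r)^2\geq4r$, the squared gradients of the two integrands are at most $|\dot p_\theta|^2/(p_0p_\theta)$ and $|\dot r_\theta|^2/r_\theta$. Put $C_n:=\sqrt n(\MM-M)$ and $B_\delta:=\{\theta\in B:|\theta-\theta_0|\leq\delta\}$. We claim that, for $0<\varepsilon\leq1$,
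\begin{equation}\label{eq:mod}
\EE\sup\{|C_n(\theta)-C_n(\theta')|:\theta,\theta'\in B_\delta,\ |\theta-\theta'|\leq\varepsilon\delta\}\lesssim\delta\sqrt\varepsilon.
\end{equation}
If $k=1$, the supremum is at most $(\varepsilon\delta\int_{B_\delta}\dot C_n^2\,d\theta)^{1/2}$ by Cauchy--Schwarz, and $\EE\dot C_n^2\lesssim1$.

If $k\geq2$, each integrand is Lipschitz in $\theta$ with a square-integrable coefficient $\Lambda$. We use the standard inequality
\[
\EE\sup_{\phi\in\mathcal F}|\sqrt n(\PP-P)\phi|\lesssim\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\eta,\mathcal F,L^2(P))}\,d\eta
\]
for a class $\mathcal F$ with envelope $F$ \citep[Corollary 19.35]{v98}. The increments in \eqref{eq:mod} have envelope $\varepsilon\delta\Lambda$. A grid on $B_\delta\times B_\delta$ covers them with $O(\eta^{-2k})$ brackets of size $\eta\delta\|\Lambda\|_2$. Each sample therefore contributes at most a multiple of $\delta\int_0^\varepsilon\sqrt{1+\log(1/\eta)}\,d\eta\lesssim\delta\sqrt\varepsilon$, proving \eqref{eq:mod}.

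Near $\theta_0$ we have $d_H(\theta,\theta_0)\asymp|\theta-\theta_0|$, by integration along segments for the upper bound and Fatou's lemma for the lower. After shrinking $B$, Assumption \ref{a4} gives $M(\theta)-M(\theta_0)\geq c|\theta-\theta_0|^2$ on $B$ for some $c>0$. With probability tending to one, $\hat\theta\in B$ and, by \eqref{eq:min}, $\MM(\hat\theta)\leq\MM(\theta_0)+1/n$. If also $2^{j-1}<\sqrt n|\hat\theta-\theta_0|\leq2^j$, then
\[
\sqrt n|C_n(\hat\theta)-C_n(\theta_0)|\geq c4^{j-1}-1.
\]
By \eqref{eq:mod} and Markov's inequality, this event has probability $O(2^{-j})$. Summing over large $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The formula for $V$ follows from the independence of the two samples and $p_0(1-D)=p_*D$. The Lindeberg--Feller theorem gives $2\Delta_n\rightsquigarrow N(0,V)$.

By Lemma \ref{lem} below, $\EE Z_n(h)\to\frac14h^\top\tilde Ih$ uniformly on bounded sets, and $\bar Z_n(h)+h^\top\Delta_n=o_P(1)$ for each $h$. Applying the latter on a finite net and using Assumption E gives \eqref{eq:unif}.

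Assumption \ref{a5}(i) yields $d_H(\theta,\theta_0)\asymp|\theta-\theta_0|$ near $\theta_0$. Thus $\hat h:=\sqrt n(\hat\theta-\theta_0)$ and $h^*:=2\tilde I^{-1}\Delta_n$ are both tight, and $\theta_0+h^*/\sqrt n\in G_n$ with probability tending to one. By \eqref{eq:unif} and \eqref{eq:min},
\[
\tfrac14(\hat h-h^*)^\top\tilde I(\hat h-h^*)=Q_n(\hat h)-Q_n(h^*)=Z_n(\hat h)-Z_n(h^*)+o_P(1)\leq o_P(1).
\]
Hence $\hat h=h^*+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $D=1/2$ and $L=\log2$, so we may take $\tau_n=0$. Moreover $P_*H=0$ gives $\tilde I=I$, and $P_*\dl=0$ gives $V=(1+\rho)I$.
\end{proof}

\section{Supporting Lemma}

\begin{lem}[Local expansion of the loss]\label{lem}
Under Assumptions \ref{a2} and \ref{a4}--\ref{a6}, for every deterministic sequence $h_n\to h$,
\[
\EE Z_n(h_n)\to\tfrac14h^\top\tilde Ih,\qquad\bar Z_n(h_n)=-h^\top\Delta_n+o_P(1).
\]
\end{lem}

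\begin{proof}
Let $t:=h_n/\sqrt n$, $\theta:=\theta_0+t$, $s:=h^\top\dl$, and $A:=\{p_*/3<p_\theta<3p_*\}$. The expansions \eqref{eq:key} hold on $A$.

\emph{Step 1: Truncation.} Put $w:=\sqrt{p_\theta}-\sqrt{p_*}$. Assumption \ref{a5}(i) says that $\sqrt nw\to\frac12s\sqrt{p_*}$ in $L^2(\mu)$. Off $A$ we have $p_*+p_\theta\lesssim w^2$. Hence $P_*(A^c)\to0$, and then
\begin{equation}\label{eq:tail}
n(P_*+P_\theta)(A^c)\lesssim P_*s^2\one_{A^c}+o(1)\to0.
\end{equation}
On $A$ we have $u\sqrt{p_*}=(1+\sqrt{1+u})w$. So $u\one_A$ is bounded and tends to zero in $P_*$-probability, and uniform integrability gives
\begin{equation}\label{eq:u}
\sqrt n\,u\one_A\to s\ \text{ in }L^2(P_*),\qquad nP_*(|u|^3+u^4)\one_A\to0.
\end{equation}

To discard $A^c$, note that $p_0|f|\leq|p_\theta-p_*|$ everywhere. Where $p_\theta\leq p_*$, we have $p_\theta|g|\leq p_\theta\log(p_*/p_\theta)\leq p_*$. Where $p_\theta\geq3p_*$, we have $0\leq g\leq L$ and
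\[
\tfrac13p_\theta\leq p_{\theta_0+t}+p_{\theta_0-t}-2p_*=p_*t^\top Ht+R_t+R_{-t}.
\]
Thus \eqref{eq:tail}, the integrability of $LH$, and Assumption \ref{a5}(ii) give
\[
nP_0|f|\one_{A^c}+nP_\theta|g|\one_{A^c}\to0.
\]
We may therefore replace $f$ and $g$ in \eqref{eq:split} by $f\one_A$ and $g\one_A$, with an error that tends to zero in $L^1$.

\emph{Step 2: Mean.} By \eqref{eq:key} and \eqref{eq:u}, $n\int_A(p_0f+p_\theta g)\to\frac12P_*Ds^2$. Expanding $(P_\theta-P_*)L$ by Assumption \ref{a5}(ii), we get
\[
\EE Z_n(h_n)=-\sqrt n\,h_n^\top P_*L\dl+\tfrac14h^\top\tilde Ih+o(1).
\]
The left side is nonnegative for every choice of $h_n$, since $\theta_0$ minimizes $M$. Hence $P_*L\dl=0$, and the first claim follows.

\emph{Step 3: Fluctuation.} We have $p_0(1-D)^2\leq p_*$ and $p_\theta\one_A\leq3p_*$. So \eqref{eq:key} and \eqref{eq:u} give
\[
P_0\bigl(\sqrt nf\one_A+(1-D)s\bigr)^2\to0,\qquad P_\theta(\sqrt ng-Ds)^2\one_A\to0.
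\]
Apply Chebyshev's inequality to the terms in $f$ and $g$ of \eqref{eq:split}, recalling that $n/m$ is bounded, and Assumption \ref{a4} to the term in $L$. This yields
\[
\bar Z_n(h_n)=-\sqrt n(\PP_0-P_0)(1-D)s+\sqrt n(\PP_\theta-P_\theta)Ds\one_A+\sqrt n\,\tilde\PP_0h^\top\tau_n+o_P(1).
\]
The right side is $-h^\top\Delta_n+U_n+o_P(1)$, where
\[
U_n:=\sqrt n(\PP_\theta-P_\theta)Ds\one_A-\sqrt n(\PP_*-P_*)Ds.
\]
We have $\EE U_n=0$ and $\EE U_n^2\lesssim n/m$, which settles the case $\rho=0$. If $\rho>0$, then by \eqref{eq:tail} all $m$ simulated points lie in $A$ with probability tending to one. Assumption \ref{a6} then gives $U_n-c_n=o_P(1)$ for the constants $c_n:=\sqrt nP_\theta Ds\one_{A^c}$. These are bounded because $U_n$ is tight. So $U_n-c_n$ is bounded in $L^2$, and its mean $-c_n$ tends to zero. Hence $U_n=o_P(1)$.
\end{proof}

\section{Additional Notes on Equicontinuity}

This section is not needed for the two theorems.

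\begin{proof}[Proof of Proposition \ref{prop:E}]
Part (a) is \eqref{eq:mod} with $\delta=K/\sqrt n$. One direction of (b) was shown in the proof of Theorem \ref{thm:main}. Conversely, \eqref{eq:unif} and Lemma \ref{lem} give $\bar Z_n(h)=-h^\top\Delta_n+o_P(1)$ uniformly on bounded sets, and $\Delta_n$ is tight. It remains to prove (c).

\emph{The model satisfies the assumptions.} If $b(\theta,\xi)$ or its gradient $\dot b$ is nonzero, then
\begin{equation}\label{eq:supp}
\tfrac23|\theta|\leq|\xi|\leq2|\theta|,\qquad|\xi-\theta|\leq2|\theta|^2.
\end{equation}
This event has probability $O(|\theta|^5)$, and on it $|\dot b|=O(|\theta|^{-2})$. The inverted model is the model with both shifts reversed in sign. Each is smooth, and its Fisher information is the identity plus $\frac13\EE\dot b\dot b^\top=O(|\theta|)$. The eigenvalues are thus bounded above and away from zero on $\Theta$, as Assumption 1 of KMP requires.

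Let $q_\theta$ be the density of the normal location model obtained by setting $b\equiv0$. At each sample point, $p_\theta=q_\theta$ for $\theta$ near zero, and $\int|p_\theta-q_\theta|=O(|\theta|^5)$. So Assumption \ref{a5}, pointwise and integrated, is inherited from $q_\theta$, with $\dl=Y$. The left side of Assumption \ref{a6} is identically zero. Assumption \ref{a4} holds with $\tau_n=0$, because $L$ is constant and $M(\theta)-M(0)$ is the sum of the Kullback--Leibler divergences of $P_0$ and $P_\theta$ from their average, which is at least $d_H(\theta,0)^2/2$.

\emph{The estimator has the parametric rate.} Let $Z_n^0$ be the local loss for $q_\theta$, built from the same data and shocks. That model satisfies Assumption \ref{a1}, so (a) and Lemma \ref{lem} give \eqref{eq:unif} for $Z_n^0$. The convergence persists on $|h|\leq K_n$ for some $K_n\to\infty$ with $K_n\leq\log n$. Here
\[
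Q_n(h)=\min Q_n+\tfrac14|h-h^*|^2,\qquad h^*=\sqrt n(\PP_0-\tilde\PP_0)Y.
\]
Let $\hat h$ minimize $Z_n$ over $|h|\leq K_n$, and put $\hat\theta:=\hat h/\sqrt n$. Since $d_H(\theta,0)\asymp|\theta|$ on $\Theta$, Assumption \ref{a3} holds.

Each of the $2n$ observations contributes to $Z_n(h)-Z_n^0(h)$ only if $b(h/\sqrt n,\xi_i)\neq0$. Its contribution is at most $1$ in absolute value, because the logistic log density and $z\mapsto\log(1+e^z)$ are $1$-Lipschitz. Put $r:=K_n/\sqrt n$. If two observations contribute at the same $h$ with $|h|\leq K_n$, then \eqref{eq:supp} gives $|\xi_i|\leq2r$, $|\xi_j|\geq|\xi_i|/3$, and $|\xi_i-\xi_j|\leq9|\xi_i|^2$. Such a pair exists with probability $O(n^2r^7)\to0$. Hence $|Z_n-Q_n|\leq1+o_P(1)$ uniformly on $|h|\leq K_n$, and $\hat h$ is tight.

\emph{The representation fails.} Consider the event that $|h^*|\leq0.1$, that all $2n$ observations have $\sqrt n|\xi_j|>0.4$, and that some actual observation $i$ has $\sqrt n|\xi_i|\leq0.5$ and $W_i\geq1$. By independence and $\Pr(|\xi|\leq a/\sqrt n)=a^2/n$, its probability has a positive limit. On this event no bump meets $|h|\leq0.2$, so $Z_n\geq\min Q_n-o_P(1)$ there.

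At $h=\sqrt n\xi_i$, we have $Q_n(h)\leq\min Q_n+0.09$. The bump multiplies $(q_\theta/p_0)(X_i)=1+o_P(1)$ by
\[
\lambda(W_i-1)/\lambda(W_i)\geq\lambda(0)/\lambda(1)>1.27,
\]
where $\lambda$ is the logistic density. This lowers $Z_n(h)$ by at least $\log(2.27/2)-o_P(1)$, and $\log(2.27/2)>0.12$. With probability tending to one, no other bump is present at this point, so $Z_n(h)\leq\min Q_n-0.03+o_P(1)$. Consequently $|\hat h|>0.2$ and $|h^*|\leq0.1$ hold together with probability bounded away from zero, whereas \eqref{eq:main} asserts $\hat h-h^*=o_P(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Biau et al.(2020)]{bcst}
Biau, G., B. Cadre, M. Sangnier, and U. Tanielian (2020): ``Some Theoretical Properties of GANs,'' \emph{Annals of Statistics}, 48, 1539--1566.

\bibitem[Goodfellow et al.(2014)]{gan}
Goodfellow, I., J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio (2014): ``Generative Adversarial Nets,'' in \emph{Advances in Neural Information Processing Systems}, 27.

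\bibitem[Kaji, Manresa, and Pouliot(2023)]{kmp}
Kaji, T., E. Manresa, and G. Pouliot (2023): ``An Adversarial Approach to Structural Estimation,'' \emph{Econometrica}, 91, 2041--2063. Preprint arXiv:2007.06169, first posted July 2020.

\bibitem[Le Cam(1970)]{lc}
Le Cam, L. (1970): ``On the Assumptions Used to Prove Asymptotic Normality of Maximum Likelihood Estimates,'' \emph{Annals of Mathematical Statistics}, 41, 802--828.

\bibitem[Pfanzagl(1982)]{pf}
Pfanzagl, J., with W. Wefelmeyer (1982): \emph{Contributions to a General Asymptotic Statistical Theory}, Lecture Notes in Statistics 13, Springer.

\bibitem[Pollard(1985)]{p85}
Pollard, D. (1985): ``New Ways to Prove Central Limit Theorems,'' \emph{Econometric Theory}, 1, 295--313.

\bibitem[Pollard(1997)]{p97}
Pollard, D. (1997): ``Another Look at Differentiability in Quadratic Mean,'' in \emph{Festschrift for Lucien Le Cam}, Springer, 305--314.

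\bibitem[Shen, Chen, and Zhang(2022)]{scz}
Shen, X., K. Chen, and T. Zhang (2022): ``Asymptotic Statistical Analysis of $f$-divergence GAN,'' arXiv:2209.06853.

\bibitem[van der Vaart(1998)]{v98}
van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\end{thebibliography}

\end{document}
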